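\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mb}{\mathbf}
\newcommand{\pt}{\partial}
\newcommand{\ka}{\kappa}
\newcommand{\lam}{\lambda}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fp}{\mathfrak p}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\dv}{div}

\title[Blaschke--Santal\'o for spherical heat kernels]{A Blaschke--Santal\'o inequality for the heat kernel measures on the spheres of dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

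\begin{abstract}
We show that the heat kernel measure based at the north pole of $S^{N-1}(\sqrt N)$, $N\ge4$, satisfies a functional Blaschke--Santal\'o inequality for the squared geodesic distance and functions that are even about the pole. The constant is explicit and, at every time $t$, optimal up to the factor $(N-2)/(N-1)$. As $N\to\infty$ it tends to $(1-e^{-t}-te^{-t})/(1-e^{-t})$, the ratio of the two variances in the Gaussian limit of Doan and O'Dorney. For functions invariant under the stabilizer of the base point, the inequality holds on every irreducible symmetric space of compact type.
\end{abstract}

\maketitle

\section{Introduction and Statement of the Main Theorem}

\subsection{Introduction}
Let $\mathcal K\subset\R^n$ be a convex body with $\mathcal K=-\mathcal K$, and let $\mathcal K^\circ=\{y\colon\ip{x,y}\le1\text{ for all }x\in\mathcal K\}$ be its polar. The Blaschke--Santal\'o inequality \cite{Santalo} says that
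\begin{align}\label{eqn:BS}
|\mathcal K|\,|\mathcal K^\circ|\le|B^n|^2,
\end{align}
where $|\cdot|$ is the volume and $B^n$ is the unit ball. Its functional version is due to Ball \cite{Ball}. As Artstein-Avidan, Klartag and Milman \cite{AKM} observed, it can be read as a statement about the heat kernel measure of $\R^n$, that is, the centered Gaussian measure $\mu^n_t$ with covariance $tI_n$:

\begin{thm}\label{thm:flat}
If $f,g$ are measurable functions on $\R^n$, $f$ is even, and $f(x)+g(y)\le|x-y|^2/(2t)$ for all $x,y$, then
\begin{align*}
\int e^f\,d\mu^n_t\int e^g\,d\mu^n_t\le1.
\end{align*}
\end{thm}

Without symmetry, $2t$ has to be replaced by $4t$. Fathi \cite{Fathi} showed that the functional inequality is dual to a symmetrized form of Talagrand's transport-entropy inequality.

\medskip

Now consider the heat kernel measure based at the north pole of the sphere $S^{N-1}(\sqrt N)$. Doan and O'Dorney \cite{DO} proved that, after recentering, its finite-dimensional marginals converge as $N\to\infty$ to those of a Gaussian measure with two different variances. They are $1-e^{-t}$ perpendicular to the pole and $1-e^{-t}-te^{-t}$ along it. The first has a familiar meaning in finite dimensions: it is the Bakry--\'Emery constant, which governs the concentration of heat kernel measures when the Ricci curvature is at least $1$. Hence, it is natural to ask whether the second variance also comes from an inequality that holds before the limit is taken. Since the polar coordinate is even about the pole while the others are odd, Theorem~\ref{thm:flat} suggests where to look.

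\medskip

Let us review what is known. For a heat kernel measure under the Ricci lower bound $\ka$, the local logarithmic Sobolev inequality \cite[Sect.~5.5]{BGL}, the Otto--Villani theorem \cite{OV} and the triangle inequality give the analogue of Theorem~\ref{thm:flat} with $2t$ replaced by
\begin{align}\label{eqn:BE}
4(1-e^{-\ka t})/\ka .
\end{align}
This uses no symmetry and tends to $4t$ as $\ka\to0$. For the \emph{uniform} measure on the sphere, Fradelizi, Gozlan, Sadovsky and Zugmeyer \cite{FGSZ} derived from \eqref{eqn:BS} a transport inequality for antipodally symmetric measures and the cost $-\log\ip{x,y}$. Santal\'o inequalities for general costs are studied in \cite{KLR,LMR}, and for other Euclidean reference measures in \cite{Tsuji}. The Euclidean inequality has also been proved by heat flow \cite{NT,CGNT} and, by Courtade, Fathi and Mikulincer \cite{CFM}, through time reversal of Brownian motion. To our knowledge, the gain from symmetry has not been determined for the spherical heat kernel at a finite time.

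\medskip

In this work, we prove that for $N\ge4$ and functions even about the pole, \eqref{eqn:BE} can be replaced by $4c_\ka(t)$, where
\begin{align}\label{eqn:c}
c_\ka(t):=\frac1\ka-\frac{t}{e^{\ka t}-1}=\frac{1-e^{-\ka t}-\ka te^{-\ka t}}{\ka\,(1-e^{-\ka t})}
\end{align}
and $\ka=1-2/N$ (Theorem~\ref{thm:main}). This is optimal up to the factor $(N-2)/(N-1)$ for every $t$. Note that $4c_\ka(t)\to2t$ as $\ka\to0$, as in Theorem~\ref{thm:flat}, and that $c_1(t)$ is the ratio of the two variances of \cite{DO}. For functions invariant under the whole stabilizer of the base point, the same constant works on all irreducible symmetric spaces of compact type (Theorem~\ref{thm:zonal}).

Section~\ref{sec:constant} proves the lower bound on the constant and motivates the method. In Section~\ref{sec:zonal}, we join two invariant measures by convolving two interpolations that run in opposite directions of time, and we extract the effect of curvature from a commutator identity. In Section~\ref{sec:even}, we pass to even functions on the sphere with the help of \eqref{eqn:BS}. Appendices~\ref{apd:trig} and~\ref{apd:kernel} contain the proofs of two lemmas needed for that step.

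\subsection{Notations}
On a compact Riemannian manifold with distance $d$ and base point $\mb p$, let $P_t=e^{t\Delta/2}$ and let $\rho_t$ be the heat kernel measure, so that $\int f\,d\rho_t=P_tf(\mb p)$. We use the same letter for a measure and for its density with respect to the normalized volume. We write $W_2$ for the quadratic Wasserstein distance and $H(\mu|\rho_t)=\int\log(d\mu/d\rho_t)\,d\mu\in[0,\infty]$ for the relative entropy.

The sphere $S^{N-1}(\sqrt N)\subset\R^N$ has radius $\sqrt N$, Ricci curvature $1-2/N$, and base point $\mb p=(\sqrt N,0,\dots,0)$. A function, set or measure on it is \emph{even} if it is invariant under the geodesic reflection in $\mb p$,
\begin{align*}
(x_1,x_2,\dots,x_N)\mapsto(x_1,-x_2,\dots,-x_N).
\end{align*}
A symmetric space is written $M=G/K$, where $G$ is the identity component of the isometry group and $K$ is the stabilizer of $\mb p$. Objects invariant under $K$ are called \emph{zonal}.

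For $C>0$, a pair of Borel functions $f,g$, bounded above and possibly taking the value $-\infty$, is \emph{$C$-admissible} if
\begin{align*}
f(x)+g(y)\le\frac{d(x,y)^2}{4C}\qquad\text{for all }x,y.
\end{align*}
The inequality of interest is
\begin{align}\label{eqn:santalo}
\int e^f\,d\rho_t\int e^g\,d\rho_t\le1.
\end{align}
In proving it we may assume that $f$ and $g$ are bounded, because the pair $\max(f,-a)$, $\max(g,-a)$ is still admissible for large $a$. We may also rescale the metric, because $c_\ka(t)=c_1(\ka t)/\ka$.

\subsection{Statement of the Main Theorem and corollaries}

\begin{thm}\label{thm:main}
Let $N\ge4$, $t>0$ and $\ka=1-2/N$. On $S^{N-1}(\sqrt N)$, inequality \eqref{eqn:santalo} holds for every $c_\ka(t)$-admissible pair with $f$ even. Moreover, the infimum $C_N(t)$ of the constants that can replace $c_\ka(t)$ in this statement satisfies
\begin{align*}
\frac{N-2}{N-1}\,c_\ka(t)\le C_N(t)\le c_\ka(t),\qquad\text{so}\qquad
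\lim_{N\to\infty}C_N(t)=\frac{1-e^{-t}-te^{-t}}{1-e^{-t}}.
\end{align*}
\end{thm}

The main step of the proof is not restricted to spheres.

\begin{thm}\label{thm:zonal}
Let $M$ be an irreducible symmetric space of compact type with Ricci curvature $\ka$, and let $t>0$. Then \eqref{eqn:santalo} holds for every $c_\ka(t)$-admissible pair of zonal functions.
\end{thm}

\begin{cor}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let ``symmetric'' mean even. In that of Theorem~\ref{thm:zonal}, let it mean zonal. Put $c=c_\ka(t)$.
\begin{enumerate}[(i)]
\item For symmetric probability measures $\mu,\nu$,
\begin{align}\label{eqn:talagrand}
W_2(\mu,\nu)^2\le4c\,\big(H(\mu|\rho_t)+H(\nu|\rho_t)\big).
\end{align}
\item For nonempty symmetric Borel sets, $\rho_t(A)\,\rho_t(B)\le e^{-d(A,B)^2/(4c)}$.
\item If $\phi$ is symmetric and $1$-Lipschitz, and $X,X'$ are independent with law $\rho_t$, then $\E\,e^{\lam(\phi(X)-\phi(X'))}\le e^{c\lam^2}$ for all $\lam\in\R$.
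\item If $\phi$ is symmetric and smooth, then $\Var_{\rho_t}(\phi)\le c\int|\nabla\phi|^2\,d\rho_t$.
\end{enumerate}
\end{cor}

\begin{proof}
By Kantorovich duality, $W_2(\mu,\nu)^2/(4c)$ is the supremum of $\int f\,d\mu+\int g\,d\nu$ over continuous $c$-admissible pairs. Averaging over the symmetry group, we may take $f$ and $g$ symmetric. Then (i) follows from \eqref{eqn:santalo} and the entropy inequality $\int f\,d\mu\le H(\mu|\rho_t)+\log\int e^f\,d\rho_t$.

For (ii), take $f=0$ on $A$, $g=d(A,B)^2/(4c)$ on $B$, and $-\infty$ elsewhere. For (iii), take $f=\lam\phi$ and $g=-\lam\phi-c\lam^2$. Part (iv) follows from Lemma~\ref{lem:linear} below.
\end{proof}

\begin{rem}\hfill
\begin{enumerate}[(1)]
\item Theorem~\ref{thm:zonal} covers class functions on compact simple Lie groups, for instance functions of the eigenvalues of Brownian motion on $SU(N)$. We do not claim that its constant is optimal on each individual space.
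\item For $N=3$ we obtain only the zonal statement. The hypothesis $N\ge4$ is used only in Lemma~\ref{lem:kernel}.
\end{enumerate}
\end{rem}

\section{A Derivation of the Constant}\label{sec:constant}

\subsection{Linearization and the lower bound}
We begin with a standard expansion.

\begin{lem}\label{lem:linear}
Let $\phi$ be smooth. If \eqref{eqn:santalo} holds for all $C$-admissible pairs in which $f$ is a multiple of $\phi$ and $g$ has the symmetries of $\phi$, then $\Var_{\rho_t}(\phi)\le C\int|\nabla\phi|^2\,d\rho_t$.
\end{lem}

\begin{proof}
For some constant $a$, we have $\phi(x)\le\phi(y)+|\nabla\phi(y)|\,d(x,y)+a\,d(x,y)^2$ for all $x,y$. Hence, for small $\varepsilon>0$, the pair
\begin{align*}
f=\varepsilon\phi,\qquad g=-\varepsilon\phi-\frac{C\varepsilon^2}{1-4aC\varepsilon}\,|\nabla\phi|^2
\end{align*}
is $C$-admissible. The logarithm of the left-hand side of \eqref{eqn:santalo} is then equal to $\varepsilon^2\big(\Var_{\rho_t}(\phi)-C\int|\nabla\phi|^2d\rho_t\big)+O(\varepsilon^3)$.
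\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Rescale to the unit sphere $S^n$, where $n=N-1$ and $\ka=n-1$, and take $\phi=x_1$. From $\Delta x_1=-nx_1$, $\Delta x_1^2=2-2(n+1)x_1^2$ and $|\nabla x_1|^2=1-x_1^2$, we get
\begin{align*}
e^{nt}\Var_{\rho_t}(x_1)=\frac{e^{nt}+ne^{-t}}{n+1}-1,\qquad
e^{nt}\int|\nabla x_1|^2\,d\rho_t=\frac{n}{n+1}\,(e^{nt}-e^{-t}).
\end{align*}
The function $(e^{ns}-e^{-s})/(e^{ns}-1)=1+(1-e^{-s})/(e^{ns}-1)$ is decreasing in $s$. Therefore any valid constant $C$ satisfies
\begin{align*}
C\ge\int_0^t\frac{e^{ns}-e^{-s}}{e^{nt}-e^{-t}}\,ds\ge\int_0^t\frac{e^{ns}-1}{e^{nt}-1}\,ds=\frac{c_1(nt)}n\ge\frac{n-1}{n}\,c_{n-1}(t),
\end{align*}
where the last step uses that $c_1$ is increasing.
\end{proof}

The odd function $x_2$ on $S^{N-1}(\sqrt N)$ has variance $1-e^{-t}$ and $|\nabla x_2|\le1$. By Lemma~\ref{lem:linear} and \eqref{eqn:BE}, the best constant \emph{without} symmetry therefore tends to $1-e^{-t}$, which is strictly larger than $c_1(t)$.

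\subsection{A heuristic for the upper bound}
Given $\mu=u\rho_t$, the measures $\mu_s=(P_{t-s}u)\,\rho_s$ lead from the point mass at $\mb p$ to $\mu$. They are the laws of F\"ollmer's process, a Brownian motion with drift $\nabla\log P_{t-s}u$, and the integrated mean square of this drift is $2H(\mu|\rho_t)$ (see \cite{Lehec}).

On $\R^n$, the convolution $\mu_s*\nu_{t-s}$ leads from $\nu$ to $\mu$. One factor gains diffusion at the rate at which the other loses it, so the convolution is moved only by the difference of the two drifts. For even measures the drifts are independent and centered, and the Cauchy--Schwarz inequality gives \eqref{eqn:talagrand} with $4c=2t$. We regard this as a variant of \cite{CFM}, to which we owe the idea of reversing time for one of the two measures.

On $S^{N-1}(\sqrt N)$ with $N$ large, independent displacements through angles $r_1$ and $r_2$ are nearly perpendicular. The total angle then satisfies $\cos r\approx\cos r_1\cos r_2$, so $\tan r\,dr\approx\tan r_1\,dr_1+\tan r_2\,dr_2$. Under $\rho_s$ we have $\cos r\approx e^{-s/2}$, that is, $\tan^2r\approx e^s-1$. One therefore expects the squared speed to be reduced by the factor
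\begin{align*}
\frac{(e^s-1)+(e^{t-s}-1)}{e^t-1},
\end{align*}
whose integral over $[0,t]$ is $2c_1(t)$. This is only a heuristic, since $N$ is finite and $\mu_s$ may be far from $\rho_s$. In the next section we recover exactly this factor after averaging over the two times $s$ and $t-s$.

\section{A Proof for Zonal Functions via Convolution}\label{sec:zonal}

Throughout this section, $M=G/K$ is as in Theorem~\ref{thm:zonal} and $n=\dim M\ge2$. We fix probability measures $\mu=u\rho_t$ and $\nu=\tilde u\rho_t$ with $u,\tilde u$ smooth, positive and zonal. For $0<s\le t$, put $u_s=P_{t-s}u$ and $\mu_s=u_s\rho_s$, and define $\tilde u_s$ and $\nu_s$ likewise. Each $\mu_s$ is a zonal probability measure.

\subsection{Three Fisher informations}
Define
\begin{gather*}
I_\mu(s)=\frac1n\int|\nabla\log u_s|^2\,d\mu_s,\qquad J_\mu(s)=\frac1n\int|\nabla\log\mu_s|^2\,d\mu_s,\\
Q_\mu(s)=\frac1n\int\ip{\nabla\log u_s,\nabla\log\mu_s}\,d\mu_s,
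\end{gather*}
so that $Q_\mu^2\le I_\mu J_\mu$. We also need the positive functions
\begin{align*}
h(s)=\frac{\ka}{e^{\ka s}-1},\qquad\delta(s)=\frac{\sinh\ka s-\ka s}{\cosh\ka s-1}.
\end{align*}
Part (iii) of the next lemma is an integrated Li--Yau inequality of the type found in \cite{LiXu,BBG}. We prove it in the form that we use.

\begin{lem}\label{lem:fisher}\hfill
\begin{enumerate}[(i)]
\item $H(\mu|\rho_t)=\frac n2\int_0^tI_\mu(s)\,ds$.
\item The number $\ell_\mu:=I_\mu(s)-Q_\mu(s)$ does not depend on $s$.
\item $J_\mu(s)\le h(s)+Q_\mu(s)-\delta(s)\,\ell_\mu$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $(\pt_s+\frac12\Delta)(u_s\log u_s)=\frac12u_s|\nabla\log u_s|^2$ and $u_0(\mb p)=1$. Differentiating $\int u_s\log u_s\,d\rho_s$ in $s$ gives (i). For (ii), integration by parts gives
\begin{align*}
n(I_\mu-Q_\mu)=-\int\ip{\nabla\log u_s,\nabla\log\rho_s}\,d\mu_s=\int\Delta u_s\,d\rho_s=\Delta P_tu(\mb p).
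\end{align*}

For (iii), write $\ell=\ell_\mu$ and $z(s)=\frac1n\int|\nabla\log\rho_s|^2\,d\mu_s$. Then
\begin{align*}
J_\mu=Q_\mu-\ell+z,\qquad\int\Delta\log\rho_s\,d\mu_s=n(\ell-z).
\end{align*}
Bochner's formula reads
\begin{align*}
\big(\tfrac12\Delta-\pt_s\big)\big(\rho_s|\nabla\log\rho_s|^2\big)=\rho_s\big(|\nabla^2\log\rho_s|^2+\ka|\nabla\log\rho_s|^2\big).
\end{align*}
Integrate it against $u_s$, and use $|\nabla^2\log\rho_s|^2\ge(\Delta\log\rho_s)^2/n$ and Jensen's inequality. This gives
\begin{align}\label{eqn:riccati}
-z'\ge(z-\ell)^2+\ka z.
\end{align}
In particular $z$ is nonincreasing, and $(1/(z-\ell))'\ge1$ wherever $z>\ell$. Hence $0\le z(s)\le\ell+1/s$.

Since $-h'=h^2+\ka h$ and $(z-\ell)^2\ge h^2+2h(z-\ell-h)$, inequality \eqref{eqn:riccati} yields
\begin{align*}
(z-h)'+(2h+\ka)(z-h)\le2h\ell.
\end{align*}
After multiplication by $\cosh\ka s-1$, this becomes
\begin{align*}
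\big[(\cosh\ka s-1)(z-h)\big]'\le\ka(1-e^{-\ka s})\,\ell.
\end{align*}
The bracket tends to $0$ as $s\to0$, because $z$ and $h$ are $O(1/s)$. Integrating, we obtain $z\le h+(1-\delta)\ell$, which is (iii).
\end{proof}

\begin{lem}\label{lem:delta}
For all $s>0$, we have $(1-\delta(s))^2/\delta(s)\le6h(s)/\ka$.
\end{lem}

\begin{proof}
With $x=\ka s$, the left-hand side is
\begin{align*}
\frac{(x-1+e^{-x})^2}{(\sinh x-x)(\cosh x-1)}.
\end{align*}
The number $x-1+e^{-x}=\int_0^x(1-e^{-y})\,dy$ is at most $x^2/2$ and at most $x(1-e^{-x})$. It remains to use $\sinh x-x\ge x^3/6$ and $\cosh x-1=\frac12(e^x-1)(1-e^{-x})$.
\end{proof}

\subsection{The speed of the convolution}
We recall some standard facts (see \cite{Helgason}). The Lie algebra of $G$ has an $\Ad(G)$-invariant inner product and an orthogonal splitting $\fg=\fk\oplus\fp$, where $\fp$ is isometric to $T_{\mb p}M$ and $[\fp,\fp]\subset\fk$. The group $K$ acts irreducibly on $\fp$. If $e_1,\dots,e_n$ is an orthonormal basis of $\fp$, the formula for the Ricci curvature gives
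\begin{align}\label{eqn:ricci}
\sum_i[e_i,[e_i,\xi]]=-\ka\xi\quad(\xi\in\fp),\qquad\sum_{i,j}|[e_i,e_j]|^2=n\ka.
\end{align}

For $\xi\in\fg$ and a smooth function $F$ on $G$, let $R_\xi F(x)$ and $L_\xi F(x)$ be the derivatives at $\varepsilon=0$ of $F(xe^{\varepsilon\xi})$ and $F(e^{\varepsilon\xi}x)$. Then $[R_\xi,R_\zeta]=R_{[\xi,\zeta]}$ and $[L_\xi,L_\zeta]=-L_{[\xi,\zeta]}$. The corresponding $\fg$-valued gradients are related by $LF(x)=\Ad_xRF(x)$.

We lift functions and densities from $M$ to $G$, which carries its Haar probability measure. The lift preserves the Laplacian and inner products of gradients. A zonal function becomes invariant under $K$ on both sides, so both of its gradients lie in $\fp$.

For $0<s<t$, let $X$ and $Y$ be independent random elements of $G$ with densities $\mu_s$ and $\nu_{t-s}$, and let $\pi_s$ be the law of $XY\mb p\in M$. Put
\begin{align*}
I(s)=I_\mu(s)+I_\nu(t-s),
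\end{align*}
and define $J(s)$ and $Q(s)$ in the same way.

\begin{prop}\label{prop:speed}
For every smooth function $\Phi$ on $M$ and $0<s<t$,
\begin{align*}
\left(\frac d{ds}\int\Phi\,d\pi_s\right)^2\le n\,\frac{IJ-Q^2}{J+\ka}\int|\nabla\Phi|^2\,d\pi_s.
\end{align*}
\end{prop}

\begin{proof}
Consider the $\fp$-valued random vectors
\begin{align*}
U&=R\log u_s(X),&V&=R\log\mu_s(X),\\
\tilde U&=L\log\tilde u_{t-s}(Y),&\tilde V&=L\log\nu_{t-s}(Y),
\end{align*}
and define $Z\in\fg$ by $\ip{Z,\xi}=\frac d{d\varepsilon}\big|_{\varepsilon=0}\Phi(Xe^{\varepsilon\xi}Y)$. Thus $Z$ is both the $R$-gradient of $\Phi(xy)$ in $x$ and its $L$-gradient in $y$. Since $Z=\Ad_YR\Phi(XY)$, its components satisfy
\begin{align}\label{eqn:split}
\E|Z_\fp|^2+\E|Z_\fk|^2=\int|\nabla\Phi|^2\,d\pi_s.
\end{align}

We have $\pt_s\mu_s=\frac12\Delta\mu_s-\dv(\mu_s\nabla\log u_s)$, and similarly for $\nu_s$. The Laplacians of $\Phi(xy)$ in $x$ and in $y$ are equal, so their contributions cancel, and
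\begin{align*}
D:=\frac d{ds}\int\Phi\,d\pi_s=\E\ip{Z,U-\tilde U}.
\end{align*}
We will bound $D$ once in terms of $Z_\fp$ and once in terms of $Z_\fk$.

\smallskip
\noindent$\bullet$ \emph{Step 1: a commutator identity.} Fix $X=x$ and $\xi\in\fp$. Let $\psi(y)=\Phi(xy)$ and $\zeta_i=[e_i,\xi]\in\fk$, and write $\E_Y$ for the average over $Y$. As the law of $Y$ is left $K$-invariant, $\E_YL_{\zeta_i}L_{e_i}\psi=0$. Integration by parts and \eqref{eqn:ricci} give
\begin{align*}
\E_Y\ip{Z,[\tilde V,\xi]}=-\sum_i\E_YL_{e_i}L_{\zeta_i}\psi=\sum_i\E_YL_{[e_i,\zeta_i]}\psi=-\ka\,\E_Y\ip{Z,\xi}.
\end{align*}
The same computation in $X$ uses $R$, whose commutators have the opposite sign. Altogether,
\begin{align*}
\E_Y\ip{Z,[\xi,\tilde V]}=\ka\,\E_Y\ip{Z,\xi},\qquad\E_X\ip{Z,[V,\xi]}=\ka\,\E_X\ip{Z,\xi}.
\end{align*}
By independence, we may take $\xi=U$ or $V$ in the first identity, and $\xi=\tilde U$ or $\tilde V$ in the second. It follows that
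\begin{align}\label{eqn:null}
\E\ip{Z,V-\tilde V}=0,\qquad\ka D=\E\ip{Z,B},\quad\text{where }B:=[U,\tilde V]-[V,\tilde U]\in\fk.
\end{align}

\smallskip
\noindent$\bullet$ \emph{Step 2: covariances.} For $k\in K$, replacing $X$ by $Xk$ preserves its law and rotates $U$ and $V$ by $\Ad_k^{-1}$. By irreducibility, $U$ and $V$ are centered. The matrix $\E U_iV_j=-\E R_{e_j}R_{e_i}\log u_s(X)$ is symmetric, because $[e_i,e_j]\in\fk$. A symmetric matrix commuting with $K$ is scalar, so
\begin{align*}
\E\,U\otimes U=I_\mu\,\mathrm{Id},\qquad\E\,U\otimes V=Q_\mu\,\mathrm{Id},\qquad\E\,V\otimes V=J_\mu\,\mathrm{Id}
\end{align*}
at time $s$. The same holds for $\tilde U,\tilde V$ and $\nu$ at time $t-s$. By independence and \eqref{eqn:ricci},
\begin{align*}
\E|B|^2=n\ka\,(I_\mu J_\nu+J_\mu I_\nu-2Q_\mu Q_\nu)\le n\ka\,(IJ-Q^2),
\end{align*}
where we used $Q_\mu^2\le I_\mu J_\mu$ and $Q_\nu^2\le I_\nu J_\nu$. Also, for $\lam\in\R$,
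\begin{align*}
\E|U-\tilde U-\lam(V-\tilde V)|^2=n\,(I-2\lam Q+\lam^2J).
\end{align*}

\smallskip
\noindent$\bullet$ \emph{Step 3: the two bounds.} By \eqref{eqn:null}, $D=\E\ip{Z_\fp,U-\tilde U-\lam(V-\tilde V)}$ for every $\lam$, and $\ka D=\E\ip{Z_\fk,B}$. Applying the Cauchy--Schwarz inequality to each and minimizing over $\lam$, we find
\begin{align*}
JD^2\le n(IJ-Q^2)\,\E|Z_\fp|^2,\qquad\ka D^2\le n(IJ-Q^2)\,\E|Z_\fk|^2.
\end{align*}
Adding these and using \eqref{eqn:split} finishes the proof.
\end{proof}

\subsection{Averaging in time and the proof}

\begin{proof}[Proof of Theorem~\ref{thm:zonal}]
We first prove \eqref{eqn:talagrand} for the smooth measures fixed above. On the convex cone $\{I,J\ge0,\ Q^2\le IJ\}$, set
\begin{align*}
\Theta(I,J,Q)=\sqrt{\frac{IJ-Q^2}{J+\ka}}.
\end{align*}
This is the geometric mean of the nonnegative concave functions $\inf_\lam(I-2\lam Q+\lam^2J)$ and $J/(J+\ka)$. Hence $\Theta$ is concave.

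The density $\pi_s$ is positive and smooth on $(0,t)\times M$, so there is a smooth solution $\Phi_s$ of $\pt_s\pi_s+\dv(\pi_s\nabla\Phi_s)=0$. Proposition~\ref{prop:speed}, applied at each time $s$ with $\Phi=\Phi_s$, gives $\int|\nabla\Phi_s|^2d\pi_s\le n\Theta^2$. The flow of $\nabla\Phi_s$ transports the measures $\pi_s$ onto one another. Moreover, $\pi_s$ tends weakly to $\nu$ as $s\to0$ and to $\mu$ as $s\to t$. Writing $\bar F(s)=\frac12(F(s)+F(t-s))$ for any function $F$, we obtain from Minkowski's inequality and concavity that
\begin{align}\label{eqn:length}
W_2(\mu,\nu)\le\sqrt n\int_0^t\Theta(I,J,Q)\,ds\le\sqrt n\int_0^t\Theta(\bar I,\bar J,\bar Q)\,ds.
\end{align}

Let $\eta(s)=h(s)+h(t-s)$. By Lemma~\ref{lem:fisher}(iii),
\begin{align*}
J(s)\le\eta(s)+Q(s)-\delta(s)\,\ell_\mu-\delta(t-s)\,\ell_\nu.
\end{align*}
After averaging, $\ell_\mu$ and $\ell_\nu$ have the same coefficient $\bar\delta$, and their sum is $\bar I-\bar Q$ by Lemma~\ref{lem:fisher}(ii). Thus $\bar J-\eta\le(1+\bar\delta)\bar Q-\bar\delta\bar I$. Multiplying by $\bar I$ and completing the square,
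\begin{align*}
\bar I(\bar J-\eta)\le\frac{(1+\bar\delta)^2}{4\bar\delta}\,\bar Q^2=\left(1+\frac{(1-\bar\delta)^2}{4\bar\delta}\right)\bar Q^2\le\left(1+\frac\eta\ka\right)\bar Q^2.
\end{align*}
The last step follows from Lemma~\ref{lem:delta} and the convexity of $y\mapsto(1-y)^2/y$. Rearranging gives
\begin{align*}
\Theta(\bar I,\bar J,\bar Q)^2\le\frac{\eta}{\eta+\ka}\,\bar I=\frac{(e^{\ka s}-1)+(e^{\ka(t-s)}-1)}{e^{\ka t}-1}\,\bar I.
\end{align*}
The fraction has integral $2c_\ka(t)$ over $[0,t]$. By \eqref{eqn:length}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:fisher}(i),
\begin{align*}
W_2(\mu,\nu)^2\le2c_\ka(t)\,n\int_0^t\bar I\,ds=4c_\ka(t)\big(H(\mu|\rho_t)+H(\nu|\rho_t)\big).
\end{align*}

Now let $f,g$ be a bounded zonal $c_\ka(t)$-admissible pair. Integrating the admissibility condition against an optimal coupling, we get
\begin{align*}
\int f\,d\mu-H(\mu|\rho_t)+\int g\,d\nu-H(\nu|\rho_t)\le0.
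\end{align*}
Take $u$ and $\tilde u$ proportional to $P_\varepsilon e^f$ and $P_\varepsilon e^g$. These functions stay between two positive constants and converge in $L^1$ as $\varepsilon\to0$. The left-hand side therefore tends to $\log\int e^fd\rho_t+\log\int e^gd\rho_t$, which proves \eqref{eqn:santalo}.
\end{proof}

\section{A Proof for Even Functions using Polar Coordinates}\label{sec:even}

We now work on the unit sphere $S^n$ with $n=N-1\ge3$, $\ka=n-1$ and $c=c_\ka(t)$. Write its points as $(\cos r,\omega\sin r)$, with $r\in[0,\pi]$ and $\omega\in S^{n-1}$. Then $d\rho_t=d\varrho(r)\,d\omega$, where $d\omega$ is the uniform probability measure and
\begin{align*}
d\varrho(r)=q(r)\,r^{n-1}\,dr
\end{align*}
with $q$ positive and continuous on $[0,\pi)$. If $\ip{\omega,\omega'}=1-\beta$, the distance $d_\beta(r,r')$ between the points $(r,\omega)$ and $(r',\omega')$ is given by
\begin{align}\label{eqn:cosine}
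\cos d_\beta(r,r')=(1-\beta)\cos(r-r')+\beta\cos r\cos r'.
\end{align}
It is at least $|r-r'|$, so Theorem~\ref{thm:zonal} gives, for Borel functions on $[0,\pi]$ that are bounded above,
\begin{align}\label{eqn:radial}
f(r)+g(r')\le\frac{(r-r')^2}{4c}\ \text{ for all }r,r'\quad\Longrightarrow\quad\int e^fd\varrho\int e^gd\varrho\le1.
\end{align}

We follow the plan of Ball's proof of Theorem~\ref{thm:flat}, which first treats a pair of rays and then applies \eqref{eqn:BS}. Here \eqref{eqn:radial} takes the place of the Pr\'ekopa--Leindler inequality.

\subsection{An inequality for two meridians}
To handle two different meridians, we contract both toward the pole. The following lemmas, proved in Appendices~\ref{apd:trig} and~\ref{apd:kernel}, describe the effect on the distance and on the measure.

\begin{lem}\label{lem:trig}
Let $\beta,\theta\in[0,1]$ and $\lam^2=1-(1-\theta)\beta$. For all $r,r'\in[0,\pi]$,
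\begin{align*}
d_\beta(r,r')^2\le\lam^2(r-r')^2+(1-\lam^2)(r^2+r'^2)+3\beta\theta^2.
\end{align*}
\end{lem}

\begin{lem}\label{lem:kernel}
For $n\ge3$, $0<\lam\le1$ and $0\le r<\pi$,
\begin{align*}
\log\frac{q(\lam r)}{q(r)}\ge(1-\lam^2)\left(\frac{r^2}{2t}+\frac{\ka r^2}{12}+\frac{\ka r^4}{360}\right).
\end{align*}
\end{lem}

\begin{prop}\label{prop:meridians}
Let $0\le\beta<1$. If $f,g$ are bounded Borel functions on $[0,\pi]$ with $f(r)+g(r')\le d_\beta(r,r')^2/(4c)$ for all $r,r'$, then
\begin{align*}
\int e^fd\varrho\int e^gd\varrho\le(1-\beta)^{-n}.
\end{align*}
\end{prop}

\begin{proof}
Let $\theta\in[0,1]$ be a parameter to be chosen, and let $\lam>0$ be as in Lemma~\ref{lem:trig}. Put
\begin{align*}
\chi(r)=\frac{(1-\lam^2)r^2+\frac32\beta\theta^2}{4c}.
\end{align*}
Define $f_\lam(\lam r)=f(r)-\chi(r)$ for $r\in[0,\pi]$ and $f_\lam=-\infty$ on $(\lam\pi,\pi]$, and define $g_\lam$ likewise. By Lemma~\ref{lem:trig}, the pair $f_\lam,g_\lam$ satisfies the hypothesis of \eqref{eqn:radial}. A change of variables gives
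\begin{align*}
\int e^{f_\lam}d\varrho=\int e^{f(r)-\chi(r)}\,\lam^n\,\frac{q(\lam r)}{q(r)}\,d\varrho(r),
\end{align*}
so it suffices to show that
\begin{align*}
\frac n2\log\frac{\lam^2}{1-\beta}+\log\frac{q(\lam r)}{q(r)}\ge\chi(r),\qquad0\le r<\pi.
\end{align*}
We have $n\ge\ka$ and $\log\lam^2-\log(1-\beta)\ge\lam^2-(1-\beta)=\theta\beta$. Put $x=\ka t$, so that $\ka c=c_1(x)$. By Lemma~\ref{lem:kernel}, after removing the common factor $\ka\beta$, it is enough to have
\begin{align}\label{eqn:choice}
\frac\theta2-\frac{3\theta^2}{8c_1(x)}\ge(1-\theta)\left(\frac{a r^2}2-\frac{r^4}{360}\right),\qquad a:=\frac1{2c_1(x)}-\frac1x-\frac16.
\end{align}

If $x\ge8/3$, take $\theta=1$. Since $e^{8/3}>35/3$ and $c_1$ is increasing, $c_1(x)\ge3/4$, and \eqref{eqn:choice} holds.

If $x<8/3$, take $\theta=x/3<8/9$. From $y\coth y\le1+y^2/3$ we get
\begin{align*}
c_1(x)=1+\frac x2-\frac x2\coth\frac x2\ge\frac34\,\theta(2-\theta),\qquad\text{hence}\qquad a\le\frac{\theta}{6(2-\theta)}.
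\end{align*}
The left-hand side of \eqref{eqn:choice} is thus at least $\frac{\theta(1-\theta)}{2(2-\theta)}$. Maximizing over $r$, the right-hand side is at most $\frac{5\theta^2(1-\theta)}{8(2-\theta)^2}$. The first bound dominates the second when $5\theta\le4(2-\theta)$, that is, when $\theta\le8/9$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound was proved in Section~\ref{sec:constant}. Let $f,g$ be a bounded $c$-admissible pair on $S^n$ with $f$ even, and set
\begin{align*}
\varphi(\omega)=\int e^{f(r,\omega)}\,d\varrho(r),\qquad\psi(\omega)=\int e^{g(r,\omega)}\,d\varrho(r).
\end{align*}
These functions lie between two positive constants, and $\varphi(-\omega)=\varphi(\omega)$. By Proposition~\ref{prop:meridians},
\begin{align*}
\varphi(\omega)\,\psi(\omega')\le\ip{\omega,\omega'}^{-n}\qquad\text{whenever }\ip{\omega,\omega'}>0.
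\end{align*}
Consider the star-shaped subsets of $\R^n$
\begin{align*}
A=\{a\omega\colon0\le a\le\varphi(\omega)^{1/n}\},\qquad A'=\{a\omega\colon0\le a\le\psi(\omega)^{1/n}\}.
\end{align*}
Then $\ip{y,y'}\le1$ for all $y\in A$ and $y'\in A'$. The closed convex hull $\mathcal K$ of $A$ is therefore a symmetric convex body with $A'\subset\mathcal K^\circ$. By \eqref{eqn:BS},
\begin{align*}
\int e^fd\rho_t\int e^gd\rho_t=\int\varphi\,d\omega\int\psi\,d\omega=\frac{|A|\,|A'|}{|B^n|^2}\le\frac{|\mathcal K|\,|\mathcal K^\circ|}{|B^n|^2}\le1.
\end{align*}
Rescaling to the radius $\sqrt N$ completes the proof.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:trig}}\label{apd:trig}

The function $\arccos^2$ is convex on $[-1,1]$, since its derivative at $\cos y$ is $-2y/\sin y$. By \eqref{eqn:cosine}, $d_\beta^2\le(1-\beta)(r-r')^2+\beta D^2$, where $D=\arccos(\cos r\cos r')$. So it suffices to prove
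\begin{align}\label{eqn:right-angle}
D^2\le\theta(r-r')^2+(1-\theta)(r^2+r'^2)+3\theta^2.
\end{align}
If $r$ and $r'$ both exceed $\pi/2$, replacing them by $\pi-r$ and $\pi-r'$ preserves $D$ and does not increase the right-hand side. By symmetry and continuity, we may thus assume $0<r'<\pi/2$. We claim that then
\begin{align}\label{eqn:pythagoras}
D^2\le r^2+r'^2-\tfrac13r^2r'^2.
\end{align}
This implies \eqref{eqn:right-angle}, because $\frac13r^2r'^2\ge2\theta rr'-3\theta^2$.

The function $k(y)=1/y-\cot y$ is an odd power series with positive coefficients for $|y|<\pi$. Hence $\tan y=2k(2y)-k(y)\ge3k(y)$ on $(0,\pi/2)$. Taking a logarithmic derivative, we see that
\begin{align}\label{eqn:monotone}
\frac{y}{\sin y}\cos^{1/3}y\quad\text{decreases on }(0,\pi/2),\text{ starting from }1.
\end{align}
In particular, the derivative of $\cos^{2/3}y$ is at most $-2y/3$, so $\cos^{2/3}r'\le1-r'^2/3$.

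Now, for $0<r<\pi$,
\begin{align*}
\frac1{2r}\,\pt_r(D^2)=\frac{D}{\sin D}\cdot\frac{\sin r}{r}\cdot\cos r'.
\end{align*}
If $r\ge\pi/2$, then $D\le r$, and this is at most $\cos r'$. If $r<\pi/2$, then $r\le D<\pi/2$, and it is at most $\cos^{2/3}r'$ by \eqref{eqn:monotone}. In both cases $\pt_r(D^2)\le2r(1-r'^2/3)$. Integrating from $r=0$, where $D=r'$, gives \eqref{eqn:pythagoras}.\qed

\section{Proof of Lemma~\ref{lem:kernel}}\label{apd:kernel}

We use a Feynman--Kac formula of the type introduced by Elworthy and Truman \cite{ET}. Identify zonal functions on $S^n$ with radial functions on the ball $\{r<\pi\}$ of $\R^n$, and let $w=(\sin r/r)^{\ka/2}$. The radial Laplacians of the two spaces are $\pt_r^2+\ka\cot r\,\pt_r$ and $\pt_r^2+\ka r^{-1}\pt_r$. For zonal $\phi$, this gives
\begin{align*}
w\,\Delta_{S^n}\phi=(\Delta_{\R^n}-\mathcal V)(w\phi),\qquad\mathcal V=\frac{\ka(\ka-2)}4\left(\frac1{\sin^2r}-\frac1{r^2}\right)-\frac{\ka^2}4.
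\end{align*}
The expression in parentheses is a power series in $r^2$ with positive coefficients. Since $\ka\ge2$, the potential $\mathcal V$ is even, convex and bounded below on the ball. Consequently,
\begin{align*}
\Psi(\gamma)=\mb 1_{\{\max|\gamma|<\pi\}}\exp\left(-\frac12\int_0^t\mathcal V(\gamma_s)\,ds\right)
\end{align*}
is a bounded, even, log-concave function of the path $\gamma\in C([0,t],\R^n)$.

Let $W$ be a standard Brownian motion in $\R^n$ started at $0$, and let $\phi$ be smooth and zonal. By It\^o's formula, the process
\begin{align*}
(w\,P_{t-s}\phi)(W_s)\,\exp\left(-\frac12\int_0^s\mathcal V(W_\tau)\,d\tau\right),
\end{align*}
stopped on leaving a ball of radius less than $\pi$, is a martingale, bounded uniformly in that radius. Let the radius increase to $\pi$, where $w$ vanishes. We obtain $P_t\phi(\mb p)=\E[(w\phi)(W_t)\,\Psi(W)]$. Conditioning on $W_t$ shows that, for almost every $r\in(0,\pi)$,
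\begin{align*}
q(r)=\mathrm{const}\cdot e^{-r^2/(2t)}\,w(r)\,\E\,\Psi(b+r\gamma^0),
\end{align*}
where $b$ is a Brownian bridge from $0$ to $0$ and $\gamma^0_s=(s/t,0,\dots,0)$.

Anderson's inequality \cite[Sect.~2.8]{Bogachev} states that for a centered Gaussian vector $b$ in a separable Banach space, a symmetric convex Borel set $A$ and any vector $\gamma^0$, the probability that $b+r\gamma^0\in A$ is nonincreasing in $r\ge0$. Applying it to the sets $\{\Psi>a\}$, we find that the continuous function $e^{r^2/(2t)}q(r)/w(r)$ is nonincreasing. Thus
\begin{align*}
\log\frac{q(\lam r)}{q(r)}\ge(1-\lam^2)\frac{r^2}{2t}+\log\frac{w(\lam r)}{w(r)}.
\end{align*}
Finally, $-\log w(r)=\frac{\ka r^2}{12}+\frac{\ka r^4}{360}+\cdots$ is a series in $r^2$ with positive coefficients, and $1-\lam^4\ge1-\lam^2$. The lemma follows.\qed

\begin{thebibliography}{99}

\bibitem{AKM} S.~Artstein-Avidan, B.~Klartag and V.~Milman, \emph{The Santal\'o point of a function, and a functional form of the Santal\'o inequality}, Mathematika 51 (2004), 33--48.

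\bibitem{BBG} D.~Bakry, F.~Bolley and I.~Gentil, \emph{The Li--Yau inequality and applications under a curvature-dimension condition}, Ann. Inst. Fourier 67 (2017); arXiv:1412.5165.

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{Ball} K.~Ball, \emph{Isometric problems in $\ell_p$ and sections of convex sets}, Ph.D. thesis, University of Cambridge, 1986.

\bibitem{Bogachev} V.~I.~Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.

\bibitem{CGNT} D.~Cordero-Erausquin, N.~Gozlan, S.~Nakamura and H.~Tsuji, \emph{Duality and heat flow}, preprint, 2024.

\bibitem{CFM} T.~A.~Courtade, M.~Fathi and D.~Mikulincer, \emph{Stochastic proof of the sharp symmetrized Talagrand inequality}, arXiv:2407.09465.

\bibitem{DO} M.-L.~Doan and E.~O'Dorney, \emph{An explicit formula for the limit of the heat kernel measures on the spheres embedded in $\R^\infty$}, arXiv:2510.25855.

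\bibitem{ET} K.~D.~Elworthy and A.~Truman, \emph{The diffusion equation and classical mechanics: an elementary formula}, Lecture Notes in Physics 173, Springer, 1982.

\bibitem{Fathi} M.~Fathi, \emph{A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure}, Electron. Commun. Probab. 23 (2018), 1--9.

\bibitem{FGSZ} M.~Fradelizi, N.~Gozlan, S.~Sadovsky and S.~Zugmeyer, \emph{Transport-entropy forms of direct and converse Blaschke--Santal\'o inequalities}, arXiv:2307.04393.

\bibitem{Helgason} S.~Helgason, \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}, Academic Press, 1978.

\bibitem{KLR} A.~V.~Kolesnikov, G.~V.~Livshyts and L.~Rotem, \emph{Blaschke--Santal\'o inequalities with respect to costs}, arXiv:2610.19085.

\bibitem{LMR} D.~Langharst, A.~Malliaris and M.~Roysdon, \emph{On cost-induced Santal\'o-type inequalities in Polish measure spaces}, arXiv:2609.01460.

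\bibitem{Lehec} J.~Lehec, \emph{Representation formula for the entropy and functional inequalities}, Ann. Inst. H. Poincar\'e Probab. Statist. 49 (2013), 885--899.

\bibitem{LiXu} J.~Li and X.~Xu, \emph{Differential Harnack inequalities on Riemannian manifolds I: linear heat equation}, Adv. Math. 226 (2011), 4456--4491.

\bibitem{NT} S.~Nakamura and H.~Tsuji, \emph{The functional volume product under heat flow}, preprint, 2024.

\bibitem{OV} F.~Otto and C.~Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal. 173 (2000), 361--400.

\bibitem{Santalo} L.~A.~Santal\'o, \emph{Un invariante af\'in para los cuerpos convexos del espacio de $n$ dimensiones}, Portugal. Math. 8 (1949), 155--161.

\bibitem{Tsuji} H.~Tsuji, \emph{Symmetrized Talagrand inequalities on Euclidean spaces}, arXiv:2004.12295.

\end{thebibliography}
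\end{document}
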